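# The cost of weighting a cohort to its population size in non-nested designs: Monotone variance under linear effect modification and a threshold for sandwich inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a trial of size $n$ is generalized to a population of known size $N$ through a separate cohort, the sampling score is commonly fitted with the cohort weighted up to $N-n$. We ask whether the true $N$ is the right number to use in this fit. We study inverse probability of sampling weighting with a correct logistic model of fixed dimension, under moment conditions, and with a simple random cohort of size proportional to $n$. If the conditional treatment effect is linear in the regressors, we prove that the asymptotic variance is nondecreasing in the population size supplied to the fit. Among fits that weight the estimating equation by a smooth function of the density ratio, only those that lower this size are never worse for linear effects. We also find the sharp worst-case cost under bounded weights. Without linearity, sandwich inference with the true $N$ is valid when $N\log n=o(n^{3/2})$, and the exponent $3/2$ cannot be raised. At $N=n^2$, examples with bounded true weights have limiting coverage arbitrarily close to zero, while an unweighted fit remains valid.

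## 1 Introduction

### 1.1 The Population Size in the ACTG Analyses

Li, Buchanan and Cole (2021), henceforth LBC, generalized two AIDS Clinical Trials Group (ACTG) trials to people living with HIV in the USA. Their trial samples had 173 to 1,440 participants. Their target populations had $N=280{,}000$ or $N=1.1$ million members, and were observed only through cohort studies. To estimate the population average treatment effect (PATE) by inverse probability of sampling weighting (IPSW), they followed Buchanan et al. (2018) and fitted a logistic model for trial participation. Each of the $m$ cohort members received weight $(N-n)/m$. LBC found that moderate changes in $N$ hardly moved the estimates.

The population size enters this analysis twice. It determines the share $n/N$ of trial participants in the estimand, and it determines the estimating equation for the sampling score. The second use is optional, because any working population size gives a consistent fit once the intercept is corrected. We ask what is gained or lost by giving the regression the true value.

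Under linear effect modification, we show that no increase in the working size ever lowers the asymptotic variance. The variance can level off, so insensitivity to a large $N$ is compatible with being at the least efficient end of the range. For general effects, the scale $N=n^{3/2}$ separates two regimes. Above it, $N$ changes the estimand by less than $n^{-1/2}$. Up to a logarithm, it is also the scale beyond which using $N$ in the fit can invalidate the normal approximation.

### 1.2 Related Literature on Fitting the Sampling Score

The efficiency cost of population weights for logistic *coefficients* is known from case-control studies (Scott and Wild, 1986, 2002). Riou-Durand and Chopin (2018) give a related comparison for unnormalized models. For weighted *means*, Chen, Li and Wu (2020) developed a population-weighted pseudo-likelihood. Wang, Valliant and Li (2021) proposed scaling down the reference weights and found smaller variances in simulations. Beresovsky, Gershunskaya and Savitsky (2023) derived variance formulas for several fits and compared them numerically. Colnet et al. (2022) obtained finite-sample results for saturated models, in which the cohort weight has no effect on the fitted density ratio.

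The closest analytical comparison is that of Zhao and Percival (2017). They showed that entropy balancing (Hainmueller, 2012) is efficient, and so improves on logistic weighting, when the log odds and the outcome regressions are linear. Entropy balancing is one endpoint of the family considered here. The identification of such endpoints is due to Owen (2007) and Fithian and Hastie (2013). Suboptimal weights have also been compared in least squares, using determinant and trace criteria (Bryan, Zhou and Li, 2024).

Stable limits are known for weighting estimators whose true weights are heavy tailed (Ma and Wang, 2020). In our example the true weights are bounded. The heavy tail comes from their reciprocals, as it does for the harmonic mean estimator (Wolpert and Schmidler, 2012). Table 1 places our results in this literature.

**Table 1.** Earlier results and the contribution of this article.

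| Question | Closest earlier result | This article |
|---|---|---|
| Which cohort weight is better? | One endpoint is optimal for linear outcomes; simulations favor rescaling | All weights are ordered for linear effects (Proposition 2) |
| Which other fits are never worse? | Comparisons of particular fits | A characterization for linear effects (Proposition 3) |
| How large is the cost? | Variance formulas and numerical studies | A sharp bound under bounded weights (Proposition 4) |
| When is the sandwich valid? | Asymptotics with fixed $n/N$, as in LBC | The sharp exponent for the growth of $N$ (Propositions 1 and 6) |

## 2 Notation and Assumptions

Let $Z$ be a $p$-vector of baseline regressors whose first component is 1, and let $S$ indicate trial participation. The trial supplies $n$ independent copies of $(Z,X,Y)$ from a law $P$, where $X$ is a binary treatment and $Y=Y^X$ is the outcome. Independently, the cohort supplies $m$ independent copies of $Z$ from the law $Q$ of non-participants. We write $PF$ and $QF$ for expectations, and $P_nF$ and $Q_mF$ for sample averages.

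The sample sizes are nonrandom, with $n/m\to\kappa\in(0,\infty)$, and the laws $P,Q$ are fixed. The participation rate is $\pi=n/N$. With $\tau(Z)=E(Y^1-Y^0\mid Z)$, the PATE is
$$\Delta=\mu_1-\mu_0=\pi P\tau+(1-\pi)Q\tau,$$
where $\mu_x$ is the population mean of $Y^x$. We also allow $\pi=0$, which gives the effect among non-participants.

**Assumption 1** (Randomization and exchangeability). In the trial, $X$ is independent of $(Z,Y^0,Y^1)$ and equals 1 with known probability $r\in(0,1)$. For each $x$, the mean $E(Y^x\mid Z,S)$ does not depend on $S$.

**Assumption 2** (Logistic sampling score and moments). The covariate density ratio is $\rho=dQ/dP=\exp(\theta_0^TZ)$, and $Q(ZZ^T)$ is nonsingular. For some $\epsilon>0$,
$$P\{(1+\rho^3)(1+Y^2)e^{\epsilon|Z|}\}<\infty .$$
In addition, $\operatorname{Var}(Y\mid Z,X)>0$ with positive probability.

The sampling score is $\pi/\omega$, where $\omega=\pi+(1-\pi)\rho$, so the first condition says that the logistic model is correct. We call the effect *linear* if $\tau$ belongs to $\mathcal L=\{v^TZ:v\in\mathbb R^p\}$. Since $Z$ may contain interactions, this covers the simulation design of LBC. Linearity is assumed only where stated.

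## 3 Estimating the PATE with a Working Population Size

### 3.1 Preliminaries

Choose a working size $M>n$ and fit the logistic model with cohort weight $(M-n)/m$. Put $\lambda=(M-n)/n$ and $\rho_\theta=\exp(\theta^TZ)$, and write the fitted participation probability as $w_\theta=1/(1+\lambda\rho_\theta)$. Up to a constant factor, the score equation for $\hat\theta$ is
$$U_n(\theta)=Q_m\{h_\lambda(\rho_\theta)Z\}-P_n\{\rho_\theta h_\lambda(\rho_\theta)Z\}=0,\qquad h_\lambda(t)=\frac{1+\lambda}{1+\lambda t}.\tag{3.1}$$
Its negative derivative is
$$H_n(\theta)=Q_m\{h_\lambda(\rho_\theta)(1-w_\theta)ZZ^T\}+P_n\{\rho_\theta h_\lambda(\rho_\theta)w_\theta ZZ^T\}.$$

Three familiar fits belong to this family:

- The fit of LBC has $\lambda=\lambda_N=(N-n)/n$.
- Unweighted logistic regression has $\lambda=m/n$.
- Entropy balancing has $\lambda=0$, and tilts the trial to match the cohort means.

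As $\lambda\to\infty$, equation (3.1) instead tilts the cohort to match the trial means.

### 3.2 Inverse Probability of Sampling Weighting

Let $\hat\rho=\rho_{\hat\theta}$ and $\hat\omega=\pi+(1-\pi)\hat\rho$. The true $\pi$ is used here for every $\lambda$, so the estimand does not change. With $K=X/r-(1-X)/(1-r)$, define
$$\hat\Delta_{\rm IPSW1}=P_n(\hat\omega KY),\qquad
\hat\Delta_{\rm IPSW2}=\frac{P_n(\hat\omega XY)}{P_n(\hat\omega X)}-\frac{P_n\{\hat\omega(1-X)Y\}}{P_n\{\hat\omega(1-X)\}}.$$
At $\lambda=\lambda_N$, these are the two IPSW estimators of LBC with the known treatment propensity score. At $\pi=0$, they use inverse odds weights.

We treat the two estimators together and write $\hat\Delta$ for either. Let $\psi=KY$ for IPSW1 and $\psi=K(Y-\mu_X)$ for IPSW2. Then $f=E(\psi\mid Z)$ equals $\tau$ or $\tau-\Delta$, respectively.

## 4 Large-Sample Properties and Efficiency Considerations

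### 4.1 Large-Sample Distribution of $\hat\Delta$

Write $h=h_\lambda(\rho)$ and define
$$H=Q(hZZ^T),\quad \beta=H^{-1}Q(fZ),\quad g=h\,\beta^TZ,\quad \phi=\omega\psi-(1-\pi)\rho g.\tag{4.1}$$
The linear approximation to $\hat\Delta-\Delta$ is $(P_n-P)\phi+(1-\pi)(Q_m-Q)g$. Its variance is asymptotic to $V(\lambda)/n$, where
$$V(\lambda)=\operatorname{Var}_P(\phi)+\kappa(1-\pi)^2\operatorname{Var}_Q(g).\tag{4.2}$$

The two-sample sandwich estimator $\hat V$ replaces the variances in (4.2) by sample variances and $\kappa$ by $n/m$. It substitutes $\hat\theta$, the two weighted arm means, and $\hat\beta=H_n(\hat\theta)^{-1}P_n(\hat\rho\hat\psi Z)$. For fixed $\lambda$ the next result is standard. We need it when $\lambda$ grows.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Let $\pi\in[0,1)$ and $\lambda\ge0$ depend on $n$, with $\lambda\log n=o(n^{1/2})$. Then $\hat V/V(\lambda)\to1$ in probability, and $n^{1/2}(\hat\Delta-\Delta)/\hat V^{1/2}$ is asymptotically standard normal. In particular, this holds for the fit with the true population size whenever $N\log n=o(n^{3/2})$.*

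All proofs are in the appendices.

### 4.2 Analytical Comparison of Working Sizes

Fix $\pi\in[0,1)$, and work in $L^2(Q)$ with its inner product and norm. Let $\Pi$ be the projection onto $\mathcal L^\perp$, and write $f=f_0+u$ with $f_0\in\mathcal L$ and $u=\Pi f$. Define
$$Av=\Pi(\rho v)\quad(v\in\mathcal L^\perp),\qquad a=\Pi(\rho f_0).$$
The operator $A$ is self-adjoint and nonnegative. Let $\nu$ be its spectral measure at $a$, so that $\langle a,F(A)a\rangle=\int F\,d\nu$. None of these objects depends on $\lambda$.

The working size enters (4.2) only through $d_\lambda=f_0-g$. Because $1/h_\lambda$ is affine, this function satisfies the resolvent equation
$$(I+\lambda A)d_\lambda=\lambda a.\tag{4.3}$$
The extra variance from the two samples is a quadratic form in $A+\kappa I$, which commutes with this resolvent. This gives the following ordering.

**Proposition 2.** *Under Assumptions 1 and 2,*
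$$V(\lambda)=V(0)+(1-\pi)^2D(\lambda)+2(1-\pi)Q(\omega u d_\lambda),\qquad
D(\lambda)=\int\frac{\lambda^2(t+\kappa)}{(1+\lambda t)^2}\,\nu(dt).\tag{4.4}$$

*(a) If $\tau$ is linear, the last term vanishes. Then $V$ is constant if $\rho f\in\mathcal L$, and is strictly increasing on $[0,\infty)$ otherwise.*

*(b) For arbitrary $\tau$, we have $V(\lambda)>V(0)$ whenever $(1-\pi)^2D(\lambda)>4Q\{\omega^2u^2/(\rho+\kappa)\}$.*

*(c) With $\beta_\infty=\{P(ZZ^T)\}^{-1}Q(fZ)$, the limit of $D(\lambda)$ as $\lambda\to\infty$ is*
$$D(\infty)=Q\{(\rho+\kappa)(f_0-\beta_\infty^TZ/\rho)^2\}\in[0,\infty].$$

For linear effects and $N\ge n+m$, part (a) gives $V(0)\le V(m/n)\le V(\lambda_N)$. Thus the variance keeps falling as the cohort weight drops below one. Taking $\pi=0$ answers, for linear effects, a question in the discussion of LBC: bringing $N$ into the fit of inverse odds weights cannot improve on the unweighted fit.

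Part (c) shows that a large working size needs overlap in the reverse direction. Positivity concerns regions where the trial is sparse and $\rho$ is large. The limit $D(\infty)$ also involves $1/\rho$, which is large where the *cohort* is sparse.

One could try to improve the fit by changing its loss function. Replacing $h_\lambda$ in (3.1) by another positive function gives a broad class of consistent fits (Qin, 1998; Zhao, 2019). Let $V_h$ denote (4.2) computed with such a function $h$.

**Proposition 3.** *Fix $\lambda\ge0$, $\pi$, $\kappa$ and either estimator. Let $h:(0,\infty)\to(0,\infty)$ be continuously differentiable. The following are equivalent:*

*(i) $V_h\le V(\lambda)$ for every model satisfying Assumptions 1 and 2, in any dimension, with finitely supported $Z$ and linear $\tau$;*

*(ii) $h$ is a constant multiple of $h_{\lambda'}$ for some $\lambda'\in[0,\lambda]$.*

Within this class, a uniform improvement must therefore amount to a smaller working population. We next determine how large the cost can be when positivity holds in its strong form.

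**Proposition 4.** *Let $b>1$. Over all models satisfying Assumptions 1 and 2 with $\rho\le b$, linear $\tau$ and $f\ne0$,*
$$\sup\frac{V(\lambda)-V(0)}{(1-\pi)^2Qf^2}=C_b(\lambda):=\max_{0\le t\le b}\frac{\lambda^2t(t+\kappa)(b-t)}{(1+\lambda t)^2}.$$
*For the unweighted fit, $C_b(1/\kappa)=(\sqrt{b+\kappa}-\sqrt\kappa)^2<b$. As $\lambda\to\infty$, we have $C_b(\lambda)\sim\kappa b\lambda/4$.*

The worst-case cost of the true population size is thus about $bN/(4m)$ on this scale, whereas that of the unweighted fit does not depend on $N$.

The true size does have one advantage. LBC showed that estimating the known treatment propensity score cannot increase the asymptotic variance. The next result gives the analogue for the sampling score. It uses the projection argument of Henmi and Eguchi (2004), and its condition extends one obtained for $P=Q$ by Kawakita and Kanamori (2013).

**Proposition 5.** *Consider IPSW2 under Assumptions 1 and 2, with $\pi\in(0,1)$, $\kappa<1$ and arbitrary $\tau$. Let $V_{\rm true}=\operatorname{Var}_P(\omega\psi)$ be its asymptotic variance with the true sampling score. If $\rho\ge\kappa$, then $V(\lambda_N)\le V_{\rm true}$. For each $\lambda\ne\lambda_N$, there is a model with $\rho\ge\kappa$ in which $V(\lambda)>V_{\rm true}$.*

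The condition $\rho\ge\kappa$ says that the cohort is at least as numerous as the trial at every covariate value. The case $\lambda=0$ also shows that linearity cannot be dropped from Proposition 2(a).

### 4.3 Rare Participation

Since $\Delta-Q\tau=(n/N)(P\tau-Q\tau)$, the population size changes the estimand by $o(n^{-1/2})$ once $N/n^{3/2}\to\infty$. Its effect on the fit can become severe in that same range.

Fix $b>2$ and let $Z=(1,T)^T$. Let $T$ be exponential with rate 1 in the trial and with rate $b$ in the cohort. Let $Y^x=xT+\varepsilon$, with independent standard normal $\varepsilon$. Then
$$\rho=be^{-(b-1)T}\le b,\qquad \tau=T,\tag{4.5}$$
and Assumptions 1 and 2 hold.

**Proposition 6.** *In model (4.5), let $N=\lceil n^\gamma\rceil$ with $\gamma>2-1/b$, and fit with $\lambda=\lambda_N$. For either estimator:*

*(a) $n^{1/b}(\hat\Delta-\Delta)/\log n$ converges to a nondegenerate stable law of index $b/(b-1)$.*

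*(b) $n^{1/2}(\hat\Delta-\Delta)/\hat V^{1/2}$ converges to a law with mass $1/b$ on one side of zero and $1-1/b$ on the other. In particular, the limit is not standard normal.*

*(c) For every $z>0$,*
$$\limsup_{n\to\infty}\Pr\{|\hat\Delta-\Delta|\le z(\hat V/n)^{1/2}\}\le\frac{2(1+z)}{\sqrt{b(b-2)}}.$$

Every $\gamma>3/2$ satisfies the hypothesis for some $b>2$, so the exponent in Proposition 1 is sharp. When $\gamma\ge2$, every $b>2$ is allowed. The rate can then be slower than any prescribed power of $n$, and the coverage can be arbitrarily small. For example, the limiting coverage of a nominal 95% interval is at most 0.67 when $b=10$, and at most 0.32 when $b=20$. On the same data, any bounded choice of $\lambda$ gives a root-$n$ estimator with correct limiting coverage, by Proposition 1.

## 5 Revisiting the ACTG Analyses and Their Simulation Design

In the four analyses of LBC, $\lambda_N$ ranges from about 760 to 1,620, and $N/n^{3/2}$ from about 20 to 120. For ACTG 320 with the CNICS cohort, $n=1{,}040$ and $m=6{,}158$. With $b=10$, the constant in Proposition 4 is about 450 for their fit and 7.7 for the unweighted fit. These are worst-case figures. We have not analyzed the patient data and do not claim that the published intervals undercover.

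Their simulation design can be evaluated in closed form in the limit $\pi=0$, $\lambda=\infty$. There, $Z_1$ is Bernoulli$(0.4)$ and $Z_2$ is standard normal. With $v=Z_1+Z_2+Z_1Z_2$, the log odds of participation has slope $\eta$ in $v$. The outcomes have unit residual variance, with $E(Y^0\mid Z)=-v$ and $\tau=2+\zeta v$. The moderate scenario has $(\eta,\zeta)=(0.3,1)$, and the strong scenario has $(0.6,2)$.

In stratum $Z_1=j$, the trial mean of $Z_2$ is $\delta_j=(1+j)\eta$. The stratum probabilities are $(q_0,q_1)=(0.6,0.4)$ in the cohort and $p_j\propto q_j\exp(j\eta+\delta_j^2/2)$ in the trial. Write $f=c_j+s_jZ_2$ in stratum $j$, and put $k_j=s_j-c_j\delta_j$. Then
$$\beta_\infty^TZ/\rho=\{c_j+k_j(Z_2-\delta_j)\}\exp(\delta_jZ_2-\delta_j^2/2).$$
Gaussian integration in Proposition 2(c) gives
$$
\begin{aligned}
D(\infty)={}&\sum_j\frac{q_j^2}{p_j}\Big[e^{\delta_j^2}\{(c_j-s_j\delta_j)^2+s_j^2\}-c_j^2-k_j^2\Big]\\
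&+\kappa\sum_jq_j\Big[e^{\delta_j^2}\{(c_j+k_j\delta_j)^2+k_j^2\}-c_j^2-s_j^2\Big].
\end{aligned}
$$

**Table 2.** Values computed from (4.2) and (4.4) with $n=1{,}000$ and $m=4{,}000$. Standard errors (SE) are multiplied by 100. The last column is from the main simulation table of LBC, where $\lambda_N\approx1{,}000$.

| Scenario | Estimator | $V(0)$ | $D(\infty)$ | SE at $\lambda=0$ | SE at $\lambda=\infty$ | Empirical SE |
|---|---|---|---|---|---|---|
| Moderate | IPSW1 | 14.64 | 0.61 | 12.10 | 12.35 | 12.3 |
| Moderate | IPSW2 | 8.78 | 1.51 | 9.37 | 10.14 | 10.1 |
| Strong | IPSW1 | 23.17 | 16.15 | 15.22 | 19.83 | – |
| Strong | IPSW2 | 12.80 | 41.69 | 11.32 | 23.34 | – |

The formulas reproduce the reported standard errors in the moderate scenario. In the strong scenario, moving from $\lambda=0$ to $\lambda=\infty$ multiplies the variance of IPSW2 by more than four.

LBC also observed that IPSW2, usually the more efficient estimator, falls behind IPSW1 in the strong scenario. Table 2 shows this reversal and attributes it to the working size: at $\lambda=0$ it disappears.

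## 6 Discussion

The two uses of the population size should be separated. The true $N$ belongs in the mixing proportion $\pi$, while the fit can use a bounded $\lambda$. This needs only a different weight in standard logistic regression software and an intercept correction. Under our assumptions, it preserves sandwich inference however large $N$ is, and it does not increase the variance for linear effects. For those effects, a small positive $\lambda$ has excess variance $O(\lambda^2)$ over entropy balancing when the weights are bounded.

Our analysis has several limitations. We assumed a correct sampling score model and a simple random cohort. With unequal survey weights, the cohort variance need not commute with $A$, and the proof of monotonicity does not apply. The comparisons are first order, so they do not identify the best $\lambda$ in a small trial. We treated the two IPSW estimators and not their doubly robust versions. Finally, Propositions 1 and 6 determine the exponent $3/2$, but not the behavior at $N=n^{3/2}$ itself.

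## Appendix 1: Proof of Proposition 1

Constants $C$ do not depend on $n$, $\lambda$ or $\pi$. Put $\Lambda=1+\lambda$. We have
$$\min(1,1/\rho)\le h\le\min(\Lambda,1+1/\rho).$$
Hence, for $0\le F\le e^{\epsilon|Z|}$,
$$Q(hF)\le C,\qquad Q(h^2F)\le C\Lambda,\qquad P(\rho^2h^2F)\le C.\tag{A.1}$$
The eigenvalues of $H$ are bounded away from zero and infinity, and $\beta$ is bounded.

The logarithms of $\rho_\theta$, $h_\lambda(\rho_\theta)$, $\rho_\theta h_\lambda(\rho_\theta)$, $w_\theta$ and $1-w_\theta$ are all 1-Lipschitz in $\theta^TZ$. If $F_\theta$ is one of these functions or a product of two, then
$$|F_\theta/F_{\theta_0}-1|\le2|\theta-\theta_0|\,|Z|e^{\epsilon|Z|/4}\qquad\text{for }|\theta-\theta_0|\le\epsilon/8.\tag{A.2}$$

**Step 1: an expansion valid for every sequence $\lambda$.** Write $U=U_n(\theta_0)$, which has mean zero, and put
$$\eta_n=|U|+n^{-1/2},\qquad \zeta_n=\eta_n+\|H_n(\theta_0)-H\|.$$
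The matrix $H_n(\theta_0)$ has mean $H$. The summands of $U$ and $H_n(\theta_0)$ are dominated by $(1+1/\rho)|Z|^2$ under $Q$ and by $(1+\rho)|Z|^2$ under $P$. Both envelopes are integrable. The weak law for uniformly integrable arrays gives $\zeta_n=o_p(1)$.

By (A.1) and (A.2), we have $\|H_n(\theta)-H_n(\theta_0)\|\le|\theta-\theta_0|O_p(1)$, uniformly for $|\theta-\theta_0|\le\epsilon/8$. Choose $s_n\to0$ with $|U|=o_p(s_n)$. With probability tending to one, $H_n(\theta)$ is uniformly positive definite on the ball of radius $s_n$ about $\theta_0$, and $(\theta-\theta_0)^TU_n(\theta)<0$ on its boundary.

Since $U_n$ is the gradient of a concave function, it then has a unique root, which lies in this ball. Integrating $H_n$ along the segment from $\theta_0$ to $\hat\theta$ gives
$$\hat\theta-\theta_0=H^{-1}U+O_p(\eta_n\zeta_n).$$

A Taylor expansion of $\rho_\theta$, together with $P_n(\rho\psi Z)=Q(fZ)+O_p(n^{-1/2})$, yields
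$$P_n\{(\hat\rho-\rho)\psi\}=\beta^TU+O_p(\eta_n\zeta_n).$$
For IPSW1 it follows that
$$\hat\Delta-\Delta=(P_n-P)(\omega\psi)+(1-\pi)\beta^TU+O_p(\eta_n\zeta_n).\tag{A.3}$$

For IPSW2, apply the same expansion in each arm. After division by $\Pr(X=x)$, the centered numerator $P_n\{\hat\omega1(X=x)(Y-\mu_x)\}$ is $O_p(\eta_n)$, and the denominator is $1+O_p(\eta_n)$. So (A.3) holds again. Its leading terms equal $(P_n-P)\phi+(1-\pi)(Q_m-Q)g$.

The same bounds give
$$\hat\beta-\beta=O_p(\zeta_n),\quad P_n(\hat\phi-\phi)^2=O_p(\zeta_n^2),\quad |\hat g-g|\le O_p(\zeta_n)\,h|Z|^2e^{\epsilon|Z|/4}.\tag{A.4}$$

**Step 2: the normal limit.** By (A.1), $\zeta_n=O_p\{(\Lambda/n)^{1/2}\}$. The remainder in (A.3) is therefore $O_p(\Lambda/n)=o_p(n^{-1/2})$. Also,
$$V(\lambda)\ge P\{\min(1,\rho)^2\operatorname{Var}(Y\mid Z,X)\}>0 .$$

The trial summand $\phi$ is dominated by the square-integrable function $C(1+\rho)(|Y|+|Z|)$. For the cohort summand, $Qg=Qf$ is bounded and $|g|\le C\Lambda|Z|$. Given $\delta>0$, the event $|g|>\delta n^{1/2}$ thus implies $|Z|>a_n$, where $a_n/\log n\to\infty$. By (A.1),
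$$Q\{g^21(|Z|>a_n)\}\le C\Lambda e^{-\epsilon a_n/2}\to0 .$$
This verifies Lindeberg's condition. That condition gives the normal limit, and also implies that the sum of squared centered summands, divided by its expectation, tends to one in probability.

Centering at sample means changes this ratio by $O_p(1/n)$. Finally, (A.1) and (A.4) give $Q_m(\hat g-g)^2=O_p(\Lambda^2/n)=o_p(1)$ and $P_n(\hat\phi-\phi)^2=o_p(1)$. Hence $\hat V/V(\lambda)\to1$. ∎

## Appendix 2: Proofs of Propositions 2 and 3

We begin with an identity that holds for $h_\lambda$, and for any positive $h$ when $Z$ is finitely supported. By (4.1), $Q\{(f-g)Z\}=0$, so $d=f_0-g$ lies in $\mathcal L^\perp$. When $h\equiv1$ we have $g=f_0$. Call the corresponding trial summand $\phi_0$. Then
$$\phi=\phi_0+(1-\pi)\rho d,\qquad E(\phi_0\mid Z)=\pi f_0+\omega u,\qquad P(\rho d)=0 .$$
It follows that $\operatorname{Cov}_P(\phi_0,\rho d)=Q(\omega ud)$ and $\operatorname{Var}_P(\rho d)=Q(\rho d^2)$. Moreover, $\operatorname{Var}_Q(g)=\operatorname{Var}_Q(f_0)+Qd^2$. Therefore
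$$V_h=V(0)+(1-\pi)^2Q\{(\rho+\kappa)d^2\}+2(1-\pi)Q(\omega ud).\tag{A.5}$$

**Proof of Proposition 2.** Multiplication by $\rho$ is self-adjoint on its natural domain in $L^2(Q)$. By Assumption 2, this domain contains the finite-dimensional space $\mathcal L$. Thus $\Pi\rho\Pi$ differs from multiplication by $\rho$ by a bounded symmetric operator. Its restriction $A$ to $\mathcal L^\perp$ is therefore self-adjoint, and it is clearly nonnegative.

For fixed $\lambda$, $|g|$ is at most a multiple of $|Z|$, so $d_\lambda$ is in the domain of $A$. Since $(1+\lambda\rho)g\in\mathcal L$, we have $\Pi\{(1+\lambda\rho)(f_0-d_\lambda)\}=0$, which is (4.3). Consequently,
$$Q\{(\rho+\kappa)d_\lambda^2\}=\langle d_\lambda,(A+\kappa I)d_\lambda\rangle=D(\lambda),$$
and (A.5) gives (4.4).

The integrand of $D$ is strictly increasing in $\lambda$ for every $t\ge0$, and $\nu$ has total mass $\|a\|^2$. This proves (a). Part (b) follows from the Cauchy–Schwarz bound
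$$|Q(\omega ud_\lambda)|^2\le D(\lambda)\,Q\{\omega^2u^2/(\rho+\kappa)\}.$$

For (c), dominated convergence gives $H\to P(ZZ^T)$. Hence $d_\lambda\to d_\infty=f_0-\beta_\infty^TZ/\rho$ pointwise. If the stated limit is infinite, Fatou's lemma proves the claim.

Otherwise, $d_\infty\in\mathcal L^\perp$ and $\rho d_\infty\in L^2(Q)$, with $Ad_\infty=a$. If $\nu_\infty$ is the spectral measure at $d_\infty$, then $\nu(dt)=t^2\nu_\infty(dt)$. This measure $\nu_\infty$ has no atom at zero, because $\rho>0$ makes $A$ injective. Monotone convergence gives $D(\lambda)\uparrow\int(t+\kappa)\,d\nu_\infty=Q\{(\rho+\kappa)d_\infty^2\}$. ∎

**Proof of Proposition 3.** Proposition 2(a) shows that (ii) implies (i).

Assume (i), and choose distinct $t_1,t_2,t_3>0$. Take six atoms $(j,\pm)$, $j=1,2,3$, each with $Q$-mass $q$ and $P$-mass $q/t_j$. For small $q$, a seventh atom carries the remaining positive mass of both laws.

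Let $\sigma$ equal $\pm1$ at $(j,\pm)$ and zero at the seventh atom. Take $\mathcal L=\sigma^\perp$, and let $Z$ be a basis of it that starts with 1. This space contains $\log\rho$, so the logistic model holds. Here and in the later finite examples, take $Y^x=x\tau+\varepsilon$ with standard normal noise.

Choose $\varphi\ne0$ with $\sum_j\varphi_j=\sum_j\varphi_jt_j=0$, and set $\tau=\sigma\varphi_j$. Then $\Delta=0$, and both $f=\tau$ and $\rho f$ lie in $\mathcal L$. Hence $V(\lambda)=V(0)$.

By (i) and (A.5), the function $d$ associated with $h$ must vanish. Thus $f/h(\rho)\in\mathcal L$, which means $\sum_j\varphi_j/h(t_j)=0$. So $1/h$ is affine on every triple of points, and hence on $(0,\infty)$. Positivity forces $h$ to be proportional to $h_{\lambda'}$ for some $\lambda'\in[0,\infty]$, where $h_\infty(t)=1/t$.

Now choose $\varphi$ with $\sum_j\varphi_j=0$ and $\sum_j\varphi_jt_j\ne0$. By Proposition 2, $V$ is then strictly increasing on $[0,\infty]$, so $\lambda'\le\lambda$. ∎

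## Appendix 3: Proofs of Propositions 4 and 5

**Proof of Proposition 4.** For $v\in\mathcal L^\perp$, the inequality $\rho^2\le b\rho$ gives
$$\|(I-\Pi)(\rho v)\|^2=\|\rho v\|^2-\|Av\|^2\le\langle v,A(bI-A)v\rangle .$$
This is the operator variance bound of Bhatia and Davis (2000). Put $F(t)=\lambda^2(t+\kappa)/(1+\lambda t)^2$ and $v=F(A)a$. Since $f\in\mathcal L$ and $\nu$ is supported on $[0,b]$,
$$D(\lambda)=\langle f,\rho v\rangle\le\|f\|\Big\{\int F(t)^2\,t(b-t)\,\nu(dt)\Big\}^{1/2}\le\|f\|\{C_b(\lambda)D(\lambda)\}^{1/2}.$$
This proves the upper bound.

For sharpness, take two strata with $\rho=\ell\in(0,1)$ and $\rho=b$. Their $Q$-masses are determined by $Q(1/\rho)=1$. Let $Z$ consist of 1, the stratum indicator and a variable $T$. Within each stratum, let $T$ take two opposite values with equal probability. Scale these values so that the strata contribute $s\in(0,1)$ and $1-s$, respectively, to $QT^2=1$.

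Take $\tau=T$, so that $\Delta=0$ and $f=T$. Multiplication by $\rho$ acts with trace $\ell+b$ on the two-dimensional space of functions that are odd in $T$. This space is spanned by $T$ and the line $\mathcal L^\perp$. Hence $A$ is the scalar
$$t=\ell+b-Q(\rho T^2)=(1-s)\ell+sb,$$
and
$$\|a\|^2=s(1-s)(b-\ell)^2=(t-\ell)(b-t).$$
Thus $D(\lambda)=F(t)(t-\ell)(b-t)$. Fixing any $t\in(0,b)$ and letting $\ell\downarrow0$ proves sharpness.

At $\lambda=1/\kappa$, the function to be maximized is $t(b-t)/(t+\kappa)$. Its maximum occurs at $t+\kappa=\sqrt{\kappa(b+\kappa)}$ and has the stated value. In general $C_b(\lambda)\le b+\kappa b\lambda/4$, and the choice $t=1/\lambda$ gives the matching asymptotic lower bound. ∎

**Proof of Proposition 5.** For IPSW2 we have $P(\omega f)=0$, so
$$V(\lambda)-V_{\rm true}=-2(1-\pi)Q(\omega fg)+(1-\pi)^2\{\operatorname{Var}_P(\rho g)+\kappa\operatorname{Var}_Q(g)\}.\tag{A.6}$$
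At $\lambda=\lambda_N$ we have $h=1/\omega$. Hence $\omega g\in\mathcal L$ and $Q(\omega fg)=Q(\omega g^2)$. Bounding the variances by second moments shows that (A.6) is at most
$$-(1-\pi)\,Q\big[g^2\{2\pi+(1-\pi)(\rho-\kappa)\}\big]\le0 .$$

For $\lambda\ne\lambda_N$, use the preceding two-stratum example with $\ell=\kappa$. Take $\tau=T+cu_1$, where $u_1$ spans $\mathcal L^\perp$. Then $\Delta=0$, and $g=hT/Q(hT^2)$ for every $c$.

The product $\omega h$ differs between the two strata, so $\omega g\notin\mathcal L$ and $Q(\omega u_1g)\ne0$. Thus (A.6) is a nonconstant affine function of $c$, and it is positive for some $c$. ∎

## Appendix 4: Proof of Proposition 6

Let $\alpha=b/(b-1)\in(1,2)$. For cohort member $j$, put $x_j=m^{-1/\alpha}e^{(b-1)T_j}$. These are scaled Pareto variables, with $m\Pr(x_j>y)=y^{-\alpha}$ for $y\ge m^{-1/\alpha}$. Define
$$\mathcal S_m=\sum_j(x_j-Ex_j),\qquad \mathcal R_m=\Big(\sum_jx_j^2\Big)^{1/2},\qquad e_m=\frac{m^{-1/b}\log m}{b^2}.$$

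We use two classical facts. First, $(\mathcal S_m,\mathcal R_m)$ converges jointly in law to $(\mathcal S,\mathcal R)$. Here $\mathcal R>0$ almost surely, and $\mathcal S$ is a nondegenerate, mean-zero, spectrally positive $\alpha$-stable variable (Logan et al., 1973; LePage, Woodroofe and Zinn, 1981). Second, $\Pr(\mathcal S>0)=1-1/\alpha=1/b$ (Bertoin, 1996, Chapter VIII).

**Step 1: the score.** We have
$$\frac1{m\rho(Z_j)}=\frac{m^{-1/b}}{b}\,x_j,\qquad T_j=\frac{\log m}{b}+\frac{\log x_j}{b-1}.\tag{A.7}$$
The centered sum and the Euclidean norm of $(x_j\log x_j)_j$ are both $O_p(1)$. To see this, bound the terms with $x_j\le1$ in second moment and the remaining terms in first moment, using
$$\int_0^1x^{1-\alpha}\log^2x\,dx<\infty,\qquad \int_1^\infty x^{-\alpha}\log x\,dx<\infty .$$
It follows from (A.7) that $(Q_m-Q)(Z/\rho)=e_m\{(0,\mathcal S_m)^T+o_p(1)\}$.

Next, $h-1/\rho=(\rho-1)/\{\rho(1+\lambda\rho)\}$. Splitting the integral below at $T=\log\lambda/(b-1)$ gives
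$$Q\{|h-1/\rho|\,|Z|\}\le bP\{|Z|/(1+\lambda\rho)\}=O(\lambda^{-1/(b-1)}\log\lambda)=o(e_m).\tag{A.8}$$
The last equality uses $\lambda\sim n^{\gamma-1}$ and $\gamma>2-1/b$. The centered trial part of $U$ is $O_p(n^{-1/2})=o_p(e_m)$. Therefore
$$U=e_m\{(0,\mathcal S_m)^T+o_p(1)\}.$$

**Step 2: the estimator.** Here $\pi\to0$ and $H\to\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. The vector $Q(fZ)$ tends to $(1/b,2/b^2)^T$ for IPSW1 and to $(0,1/b^2)^T$ for IPSW2. So the second component of $\beta$ tends to $\beta_*=(2-b)/b^2$ or $\beta_*=1/b^2$, respectively. Both are nonzero.

Expansion (A.3) holds for every sequence $\lambda$, and now gives
$$(\hat\Delta-\Delta)/e_m=\beta_*\mathcal S_m+o_p(1).$$
This proves (a).

**Step 3: the sandwich.** We have $|\hat\theta-\theta_0|\max_j|Z_j|=O_p(e_m\log m)=o_p(1)$. Hence $h_\lambda(\hat\rho)/h\to1$ in probability, uniformly over the cohort.

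Consider the Euclidean norm of $(\hat g(Z_j)/m)_j$. A Euclidean norm is at most the sum of absolute values, so by (A.8), replacing $h$ by $1/\rho$ costs $o_p(e_m)$. By (A.4) and (A.7), the norm therefore equals $e_m\{|\beta_*|\mathcal R_m+o_p(1)\}$.

The trial variance and the centering of $\hat g$ each contribute $O_p(1/n)=o_p(e_m^2)$ to $\hat V/n$. Hence
$$n^{1/2}(\hat\Delta-\Delta)/\hat V^{1/2}=\operatorname{sign}(\beta_*)\,\mathcal S_m/\mathcal R_m+o_p(1),$$
which proves (b).

**Step 4: coverage.** Fix $y>0$ and take $m$ large. Let $\mathcal S'$ and $\mathcal R'$ be the centered sum and the Euclidean norm of the truncated variables $x_j1(x_j\le y)$. Each has second moment at most
$$\int_0^y\alpha x^{1-\alpha}\,dx=\frac{b}{b-2}\,y^{2-\alpha}.$$

Outside an event of probability at most $y^{-\alpha}$, no $x_j$ exceeds $y$. In that case $\mathcal S_m=\mathcal S'-by^{1-\alpha}$ and $\mathcal R_m=\mathcal R'$. The inequality $|\mathcal S_m|\le z'\mathcal R_m$ then implies $\mathcal S'+z'\mathcal R'\ge by^{1-\alpha}$. By the Minkowski and Markov inequalities,
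$$\Pr(|\mathcal S_m|\le z'\mathcal R_m)\le y^{-\alpha}+\frac{(1+z')^2y^\alpha}{b(b-2)} .$$
Minimizing over $y$ gives $2(1+z')/\sqrt{b(b-2)}$. Applying Step 3 and letting $z'\downarrow z$ proves (c). ∎

## References

Beresovsky, V., Gershunskaya, J. and Savitsky, T. D. (2023). Review of quasi-randomization approaches for estimation from non-probability samples. arXiv:2312.05383.

Bertoin, J. (1996). *Lévy Processes*. Cambridge University Press.

Bhatia, R. and Davis, C. (2000). A better bound on the variance. *American Mathematical Monthly* 107, 353–357.

Bryan, J., Zhou, H. and Li, D. (2024). A compromise criterion for weighted least squares estimates. arXiv:2404.00753.

Buchanan, A. L., Hudgens, M. G., Cole, S. R., et al. (2018). Generalizing evidence from randomized trials using inverse probability of sampling weights. *Journal of the Royal Statistical Society A* 181, 1193–1209.

Chen, Y., Li, P. and Wu, C. (2020). Doubly robust inference with nonprobability survey samples. *Journal of the American Statistical Association* 115, 2011–2021.

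Colnet, B., Josse, J., Varoquaux, G. and Scornet, E. (2022). Reweighting the RCT for generalization: finite sample error and variable selection. arXiv:2208.07614.

Fithian, W. and Hastie, T. (2013). Finite-sample equivalence in statistical models for presence-only data. *Annals of Applied Statistics* 7, 1917–1939.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis* 20, 25–46.

Henmi, M. and Eguchi, S. (2004). A paradox concerning nuisance parameters and projected estimating functions. *Biometrika* 91, 929–941.

Kawakita, M. and Kanamori, T. (2013). Semi-supervised learning with density-ratio estimation. *Machine Learning* 91, 189–209.

LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable distribution via order statistics. *Annals of Probability* 9, 624–632.

Li, F., Buchanan, A. L. and Cole, S. R. (2021). Generalizing trial evidence to target populations in non-nested designs: Applications to AIDS clinical trials. arXiv:2103.04907.

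Logan, B. F., Mallows, C. L., Rice, S. O. and Shepp, L. A. (1973). Limit distributions of self-normalized sums. *Annals of Probability* 1, 788–809.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *Journal of the American Statistical Association* 115, 1851–1860.

Owen, A. B. (2007). Infinitely imbalanced logistic regression. *Journal of Machine Learning Research* 8, 761–773.

Qin, J. (1998). Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika* 85, 619–630.

Riou-Durand, L. and Chopin, N. (2018). Noise contrastive estimation: asymptotic properties, formal comparison with MC-MLE. *Electronic Journal of Statistics* 12, 3473–3518.

Scott, A. J. and Wild, C. J. (1986). Fitting logistic models under case-control or choice based sampling. *Journal of the Royal Statistical Society B* 48, 170–182.

Scott, A. J. and Wild, C. J. (2002). On the robustness of weighted methods for fitting models to case-control data. *Journal of the Royal Statistical Society B* 64, 207–219.

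Wang, L., Valliant, R. and Li, Y. (2021). Adjusted logistic propensity weighting methods for population inference using nonprobability volunteer-based epidemiologic cohorts. *Statistics in Medicine* 40, 5237–5250.

Wolpert, R. L. and Schmidler, S. C. (2012). α-stable limit laws for harmonic mean estimators of marginal likelihoods. *Statistica Sinica* 22, 1233–1251.

Zhao, Q. (2019). Covariate balancing propensity score by tailored loss functions. *Annals of Statistics* 47, 965–993.

Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. *Journal of Causal Inference* 5.
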